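\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[margin=2.9cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sR}{\mathscr{R}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\sV}{\mathscr{V}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\Pj}{\mathsf{P}}
\newcommand{\Gam}{\Gamma_\nearrow}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\lspan}{\mathsf{span}\,}
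\newcommand{\ri}{\mathsf{ri}\,}
\newcommand{\itr}{\mathsf{int}\,}
\newcommand{\dist}{\mathsf{dist}}

\begin{document}

\title{Continuity of monotone conjugation on convex cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The monotone conjugate is the analogue of the convex conjugate for nondecreasing functions on a convex cone. Chen and Xia proved that it is an involution when the cone is perfect. We ask when it is continuous with respect to epi-convergence, as the convex conjugate is by Wijsman's theorem. In finite dimensions, we give a necessary and sufficient condition on the faces of the cone, and we show that continuity forces the Fenchel--Moreau identity. We then determine the perfect cones satisfying this condition. They are exactly the orthogonal direct sums of symmetric cones and strictly convex self-dual cones. In every dimension at least four, there are perfect cones on which continuity fails.
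\end{abstract}

\maketitle

\section{Introduction}

On a Euclidean space $\cH$, the convex conjugate
\begin{align*}
\cL f(y)=\sup_{x\in\cH}\{\la x,y\ra-f(x)\},\quad\forall y\in\cH,
\end{align*}
has two basic properties on the class of proper, convex and lower semicontinuous functions. It is an involution, by the Fenchel--Moreau theorem. It is also continuous with respect to epi-convergence, by a theorem of Wijsman \cite{Wijsman}, which Mosco \cite{Mosco} extended to reflexive spaces. The first property produces dual variational formulas, and the second allows them to be passed to the limit.

\smallskip

Now let $\C\subset\cH$ be a convex cone with dual cone $\C^\vee$, and let $f$ be a convex function on $\C$ which is nondecreasing for the order induced by $\C$. Its monotone conjugate and biconjugate are
\begin{align}
f^*(y)&=\sup_{x\in\C}\{\la x,y\ra-f(x)\},\quad\forall y\in\C^\vee,\label{eq:f*}\\
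f^{**}(x)&=\sup_{y\in\C^\vee}\{\la x,y\ra-f^*(y)\},\quad\forall x\in\C.\label{eq:f**}
\end{align}
Chen and Xia \cite{CX} found conditions on $\C$ under which the first property survives, that is, $f=f^{**}$. They verified these conditions for the \textit{perfect cones} of Barker \cite{Barker}, in which each face is self-dual in its span. Identities of this type underlie Hopf formulas for Hamilton--Jacobi equations on cones \cite{CX2}.

\smallskip

It is then natural to ask on which cones the second property survives. We have not found this question in the literature. Wijsman's theorem does not answer it, because $f^*$ is the restriction of $\cL f$ to $\C^\vee$, and restriction does not preserve epi-convergence. In fact, the cone
\begin{align}\label{eq:pillow}
\big\{(x,y)\in[0,\infty)^3\times\R:\ |y|\leq\sqrt3\,(x_1x_2x_3)^{1/3}\big\}
\end{align}
is perfect, and yet monotone conjugation on it is discontinuous already on linear functions.

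\smallskip

Theorem~\ref{th:gen} answers the question for every proper cone in finite dimensions: conjugation is continuous in both directions exactly when passing to the conjugate face is a homeomorphism between two closed families of faces. The identity $f=f^{**}$ is a consequence of continuity and need not be assumed.

For perfect cones the answer is rigid. Theorem~\ref{th:perfect} shows that conjugation is continuous if and only if $\C$ is an orthogonal direct sum of symmetric cones and strictly convex self-dual cones. Thus, an irreducible perfect cone which is not strictly convex has a Wijsman theorem only if it is the cone of positive semidefinite matrices over the reals, the complex numbers or the quaternions, or the exceptional cone of dimension $27$.

\smallskip

We now comment on related works. Convex sets whose faces behave well under limits are the stable sets of Papadopoulou \cite{Papa}. The same closedness condition appears in Walsh's description of horofunctions \cite{Walsh}. Symmetric cones have been characterized through their faces by Bellissard and Iochum \cite{BI}, who assume facial homogeneity, and by Alfsen and Shultz \cite{AS}, who assume among other things that two pure states generate a Hilbert ball. The closest results to Theorem~\ref{th:perfect} are those of Barnum, M\"uller and Ududec \cite{BMU} and of Barnum and Hilgert \cite{BH}. Their cones are perfect and have a compact symmetry group acting transitively on frames, so that limits of faces are automatically faces. Labardini-Fragoso, Neumann-Coto and Takane \cite{LNT} show that modular face lattices are compact, and study the corresponding cones up to homeomorphism. Here, no symmetry, normalization or lattice condition is assumed. Instead, the projective geometry of the faces is extracted from the fact that a section of the boundary of $\C$ is a sphere. One step adapts M\"unzner's cohomological method for isoparametric hypersurfaces \cite{Munzner}.

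\smallskip

Section~\ref{s:def} contains the definitions and the main results, and Section~\ref{s:prelim} collects preliminary facts. The two theorems are proved in Section~\ref{s:gen} and Section~\ref{s:perfect}. Examples, including \eqref{eq:pillow}, are treated in Section~\ref{s:ex}.

\section{Definitions and main results}\label{s:def}

Throughout, $\cH$ is a Euclidean space of finite dimension $n$. We write $\itr$ and $\ri$ for the interior and the relative interior. Sets converge in the sense of Painlev\'e--Kuratowski: $A_m\to A$ means that every point of $A$ is the limit of a sequence $a_m\in A_m$, and that all cluster points of such sequences lie in $A$. Every sequence of sets has a convergent subsequence \cite[Theorem~4.18]{RW}.

\subsection{Definitions related to cones}

All cones are convex and contain the origin. A cone $\C$ is \textit{proper} if it is closed, contains no line, and has nonempty interior. We write $x\preceq y$ when $y-x\in\C$, and we set $[0,w]=\{x:0\preceq x\preceq w\}$. A \textit{face} of $\C$ is a cone $F\subset\C$ such that $[0,w]\subset F$ for all $w\in F$. We denote by $F_x$ the smallest face containing $x$, and by $F\vee G$ the smallest face containing $F$ and $G$. The orthogonal projection onto $\lspan F$ is $\Pj_F$, and
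\begin{align*}
F^\vee=\{y\in\lspan F:\ \la x,y\ra\geq0,\ \forall x\in F\},\qquad F'=\C^\vee\cap F^\perp.
\end{align*}
We call $F'$ the \textit{conjugate face} of $F$. For a face $G$ of $\C^\vee$, we set $G'=\C\cap G^\perp$. A face is \textit{exposed} if $F''=F$.

\smallskip

A proper cone $\C$ is said to be
\begin{itemize}
\item \textit{perfect} if $F^\vee=F$ for every face $F$, including $\C$;
\item \textit{symmetric} if $\C^\vee=\C$ and the linear automorphisms of $\C$ act transitively on $\itr\C$;
\item \textit{strictly convex} if every face other than $\{0\}$ and $\C$ is a ray;
\item \textit{stable} if the limit of every convergent sequence of faces is a face.
\end{itemize}
For a closed pointed cone with empty interior, these words refer to its span.

\subsection{Definitions related to functions}

We extend functions on $\C$ by $\infty$ outside $\C$. As in \cite{CX}, $\Gam(\C)$ is the set of convex and lower semicontinuous (l.s.c.) functions $f:\C\to(-\infty,\infty]$, not identically $\infty$, such that $f(x)\leq f(y)$ whenever $0\preceq x\preceq y$. Since $f^*(0)=-f(0)$ is finite, formula \eqref{eq:f*} and its analogue on $\C^\vee$ define two maps
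\begin{align}\label{eq:maps}
*:\Gam(\C)\to\Gam(\C^\vee),\qquad *:\Gam(\C^\vee)\to\Gam(\C).
\end{align}

We write $f_m\to f$ for \textit{epi-convergence}. This means that, for every $x\in\cH$, we have $\liminf f_m(x_m)\geq f(x)$ for all sequences $x_m\to x$, and $f_m(x_m)\to f(x)$ for at least one of them. Continuity of the maps \eqref{eq:maps} refers to this convergence. We say that $\Gam(\C)$ is \textit{closed} if it contains every epi-limit of its elements which is proper, namely never $-\infty$ and not identically $\infty$. The indicator $\iota_A$ is $0$ on $A$ and $\infty$ elsewhere. Indicators epi-converge exactly when the sets converge.

\subsection{Main results}

\begin{Th}\label{th:gen}
Let $\C$ be a proper cone. The two maps in \eqref{eq:maps} are both continuous if and only if
\begin{enumerate}[label={\rm(F\arabic*)}]
\item\label{F1} all faces of $\C$ and of $\C^\vee$ are exposed;
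\item\label{F2} whenever faces $F_m$ of $\C$ converge to a set $F$, this set is a face and $F_m'\to F'$.
\end{enumerate}
In this case, the two maps are inverse to each other, and $\Gam(\C)$ and $\Gam(\C^\vee)$ are closed.
\end{Th}

On a perfect cone, $\Gam(\C)$ is the set of proper functions with $f=f^{**}$, by \cite[Corollary~2.3]{CX}. Hence, \eqref{it:closed} below says that the Fenchel--Moreau identity passes to limits.

\begin{Th}\label{th:perfect}
For a perfect cone $\C$, the following are equivalent:
\begin{enumerate}
\item\label{it:cont} monotone conjugation is continuous on $\Gam(\C)$;
\item\label{it:closed} $\Gam(\C)$ is closed;
\item\label{it:stable} $\C$ is stable;
\item\label{it:sum} $\C$ is an orthogonal direct sum of symmetric cones and strictly convex self-dual cones.
\end{enumerate}
\end{Th}

The proofs use compactness and the topology of finite-dimensional spheres. We make no claim about the infinite-dimensional cones considered in \cite{CX}.

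\section{Preliminaries}\label{s:prelim}

\subsection{Results from convex analysis}

The first lemma is Wijsman's theorem (see \cite[Theorem~11.34]{RW}). The second is the finite-dimensional case of \cite[Theorem~2.2]{CX}.

\begin{Lemma}\label{l:wijsman}
If $f_m$ and $f$ are proper, convex and l.s.c.\ on $\cH$, and $f_m\to f$, then $\cL f_m\to\cL f$.
\end{Lemma}

\begin{Lemma}\label{l:CX}
If $\C$ is proper and $F^\vee\subset\Pj_F(\C^\vee)$ for every face $F$, then $f=f^{**}$ for all $f\in\Gam(\C)$.
\end{Lemma}

For $w\in\C$, let $\ell_w\in\Gam(\C^\vee)$ be the restriction of $\la w,\cdot\ra$ to $\C^\vee$. The definitions give, for every face $F$,
\begin{align}\label{eq:basic}
\iota_F^*=\iota_{F'},\qquad\iota_{[0,w]}^*=\ell_w,\qquad\ell_w^*=\iota_{[0,w]}.
\end{align}

Fix $u_0\in\itr\C^\vee$. For a nonzero face $F$, let $b(F)\in\ri F$ be the centroid of $\{x\in F:\la u_0,x\ra=1\}$. A $k$-dimensional convex body $Z$ with centroid $0$ satisfies $-Z\subset kZ$ (see \cite[Section~2.3]{Schneider}). Hence,
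\begin{align}\label{eq:centroid}
x\preceq n\la u_0,x\ra\,b(F),\quad\forall x\in F.
\end{align}

\subsection{Stable cones}

The first assertion below is a conic version of a result in \cite{Papa}.

\begin{Lemma}\label{l:stable}
Let $\C$ be stable. If $w_m\to w$ in $\C$ and $x\in[0,w]$, then $\dist(x,[0,w_m])\to0$. Consequently, $\Gam(\C)$ is closed.
\end{Lemma}

\begin{proof}
Set $F_m=F_{w_m}$. We use induction on $\max_m\dim F_m$, the case $0$ being trivial. It suffices to argue along a subsequence, so we may assume that $\dim F_m$ is constant and positive, $F_m\to K$, and $\lspan F_m\to V$. Since $K$ is a face containing $w$, it contains $x$ and $w-x$.

Suppose that $\lspan K\neq V$. Choose unit vectors $h_m\in\lspan F_m$ converging to some $h\perp K$. As $w+th\notin K$ for $t\neq0$, the set $F_m\cap(w_m+\R h_m)$ is a segment whose endpoints $w_m^\pm$ converge to $w$. They lie in faces of smaller dimension, so $\dist(x,[0,w_m^\pm])\to0$. We conclude because $w_m$ is a convex combination of $w_m^+$ and $w_m^-$.

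Suppose that $\lspan K=V$ and $w\notin\ri K$. Choose $b_m\in F_m$ converging to some $b\in\ri K$, and let $t_m$ be maximal with $w_m-t_mb_m\in F_m$. Then $t_m\to0$, since $w-tb\notin K$ for $t>0$. The induction hypothesis applies to $w_m-t_mb_m\preceq w_m$.

Lastly, suppose that $\lspan K=V$ and $w\in\ri K$. If $a_m\in\lspan F_m$ converge to $a\in\ri K$, then $a_m\in F_m$ for large $m$. Otherwise, separating $a_m$ from $F_m$ and taking a limit gives a unit vector in $K^\vee$ which is not positive on $a$. For $\delta\in(0,\frac12)$, both $a=(1-2\delta)x+\delta w$ and $w-a$ lie in $\ri K$. Hence, $\Pj_{F_m}a\in[0,w_m]$ for large $m$, and we let $\delta\to0$.

\smallskip

For the second assertion, let $f_m\in\Gam(\C)$ converge to a proper $f$. Then $f$ is convex, l.s.c., and infinite outside $\C$. Let $x\in[0,w]$ with $f(w)<\infty$. Choose $w_m\to w$ with $f_m(w_m)\to f(w)$, and $x_m\in[0,w_m]$ with $x_m\to x$. Then $f(x)\leq\liminf f_m(x_m)\leq f(w)$.
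\end{proof}

\subsection{Faces of perfect cones}

In this subsection, $\C$ is perfect. Its faces are then perfect as well. An \textit{atom} is a unit vector spanning a one-dimensional face, and we identify it with this face in expressions such as $p'$ and $p\vee q$. A \textit{frame} of a face $F$ is a maximal tuple of pairwise orthogonal atoms of $F$. A vector is \textit{diagonal} in a frame if it is a linear combination of its members. By Moreau's theorem, each $z\in\lspan F$ is uniquely $z_+-z_-$ with $z_\pm\in F$ orthogonal, and $z_\pm$ depend continuously on $z$.

The following facts are elementary, and the first two go back to \cite{Barker}.

\begin{Lemma}\label{l:elem}
Let $F$ and $G$ be faces of $\C$.
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{e:proj} We have $\Pj_F\C=F$.
\item\label{e:om} If $F\subsetneq G$, then $G\cap F'\neq\{0\}$. Hence, $F''=F$, and orthogonal atoms of $G$ form a frame of $G$ exactly when they generate $G$. If $F\subset G$, a frame of $F$ and a frame of $G\cap F'$ together form a frame of $G$.
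\item\label{e:comm} Let $(p_i)$ be a frame of $\C$, let $F_I=\bigvee_{i\in I}p_i$, and let $\Pj_I=\Pj_{F_I}$. Then $F_I=\C\cap\{p_j:j\notin I\}^\perp$ and $\Pj_I\Pj_J=\Pj_{I\cap J}$.
\item\label{e:spec} Every $z\in\lspan F$ is diagonal in some frame of $F$.
\item\label{e:conv} Faces $F_m$ converge to $F$ if and only if $\Pj_{F_m}\to\Pj_F$. In this case, if $x_m\in\lspan F_m$ converge to a point of $\ri F$, then $x_m\in\ri F_m$ for large $m$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Since $\C=\C^\vee$, we have $\Pj_F\C\subset F^\vee=F$, which gives \ref{e:proj}.

For \ref{e:om}, a point of $\ri F$ lies on the relative boundary of $G$, so it is orthogonal to a nonzero element of $G^\vee=G$. This element belongs to $F'$. The other assertions follow, since every nonzero face contains an atom.

For \ref{e:comm}, the tuple $(p_i)_{i\in I}$ is a frame of the face $\C\cap\{p_j:j\notin I\}^\perp$, which is therefore $F_I$. If $x\in F_J$, then $\Pj_Ix\in F_I$ is orthogonal to $p_j$ for $j\in I\setminus J$, and thus lies in $F_{I\cap J}$. So, $\Pj_I\Pj_J=\Pj_{I\cap J}\Pj_I\Pj_J=\Pj_{I\cap J}$.

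For \ref{e:spec}, by Moreau's theorem we may assume $z\in F\setminus\{0\}$. Let $\lambda$ be the minimum of $\la z,\cdot\ra$ over unit vectors of $F$. It is attained at an atom $p$, because a unit vector of $F$ is a positive combination of atoms with coefficients summing to at least $1$. Then $z-\lambda p\in F^\vee\cap p^\perp=F\cap p'$, and we use induction on the dimension.

For \ref{e:conv}, if $\Pj_{F_m}\to Q$ along a subsequence, then $F_m\to Q\C$ along it by \ref{e:proj}, and $Q\C$ spans the range of $Q$. This gives the equivalence. If $x_m\notin\ri F_m$, there is a unit vector $y_m\in F_m$ with $\la x_m,y_m\ra\leq0$, and this cannot happen infinitely often.
\end{proof}

\section{Proof of Theorem~\ref{th:gen}}\label{s:gen}

\subsection{Necessity}

Assume that both maps are continuous. Let $F$ be a face of $\C$ and let $w\in\ri F$. Then $[0,mw]\to F$. By \eqref{eq:basic} and continuity,
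\begin{align*}
\iota_{F''}=\iota_F^{**}=\lim_m\iota_{[0,mw]}^{**}=\lim_m\iota_{[0,mw]}=\iota_F.
\end{align*}
The same argument applies to $\C^\vee$, so \ref{F1} holds.

Now let faces $F_m$ converge to $F$, and let $w\in F$ be the limit of $w_m\in F_m$. Since $\ell_{w_m}\to\ell_w$, continuity and \eqref{eq:basic} give $[0,w_m]\to[0,w]$. Hence, $[0,w]\subset F$, and the cone $F$ is a face. Conjugating $\iota_{F_m}\to\iota_F$ gives $F_m'\to F'$, which is \ref{F2}.

\subsection{The Fenchel--Moreau identity}

From now on, assume \ref{F1} and \ref{F2}. Then \ref{F2} also holds for $\C^\vee$. Indeed, if faces $G_m$ of $\C^\vee$ converge to $G$, then every subsequential limit $F$ of $G_m'$ is a face with $F'=G$, and thus $F=G'$. So, everything proved below for $\C$ also applies to $\C^\vee$. In particular, both classes are closed by Lemma~\ref{l:stable}.

The treatment of exposed rays in the next proof follows Pataki \cite{Pataki}.

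\begin{Lemma}\label{l:FM}
We have $f=f^{**}$ for all $f\in\Gam(\C)$.
\end{Lemma}

\begin{proof}
By Lemma~\ref{l:CX}, it suffices to show $w\in\Pj_F(\C^\vee)$ whenever $F$ is a face and $w\neq0$ spans an extreme ray of $F^\vee$. By Straszewicz's theorem \cite[Section~1.4]{Schneider}, $w$ is a limit of vectors $w_m$ spanning exposed rays of $F^\vee$. So, there are $x_m\in F$ with $F^\vee\cap x_m^\perp=\R_+w_m$. The faces $G_m=F_{x_m}$ satisfy
\begin{align*}
G_m\subset F\cap w_m^\perp,\qquad\Pj_F(G_m')\subset\R_+w_m.
\end{align*}
Along a subsequence, $G_m$ converges to a face $G\subset F\cap w^\perp$, and $G'_m\to G'$ by \ref{F2}. Hence, $\Pj_F(G')\subset\R_+w$. Since $G\subsetneq F$, \ref{F1} provides $v\in G'\setminus F'$. Then $\Pj_Fv$ is a positive multiple of $w$.
\end{proof}

\subsection{Continuity}

We need a version of Lemma~\ref{l:stable} for unbounded sequences.

\begin{Lemma}\label{l:unbdd}
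Let $y\in\C$, $v_m\in\C$ and $z_m\in\cH$ satisfy $z_m\to y$ and $z_m\preceq v_m$. Then $\dist(y,[0,v_m])\to0$.
\end{Lemma}

\begin{proof}
Passing to a subsequence, we assume $[0,v_m]\to R$, and we must show $y\in R$. We have $\iota_R\in\Gam(\C)$ by Lemma~\ref{l:stable}. By Lemma~\ref{l:FM}, it thus suffices to prove
\begin{align}\label{eq:goal}
\la u,y\ra\leq\sup_{x\in R}\la u,x\ra
\end{align}
for every $u\in\C^\vee$ for which the right-hand side is finite.

Subtracting from $v_m$ the largest possible multiple of $b(F_{v_m})$ and iterating, we get
\begin{align*}
v_m=\sum_{l=1}^k\lambda_{l,m}\,b(F_{l,m}),\qquad F_{1,m}\subset\dots\subset F_{k,m},\quad\lambda_{l,m}\geq0.
\end{align*}
Along a subsequence, $k$ is constant, $F_{l,m}\to F_l$, $b(F_{l,m})\to b_l$, and $\lambda_{l,m}\to\lambda_l\in[0,\infty]$. Let $i$ be the largest index with $\lambda_i=\infty$. Then $\R_+b_i\subset R$, and so $\la u,b_i\ra=0$. Passing to the limit in \eqref{eq:centroid}, we get $u\in F_i'$. By \ref{F2}, there are $u_m\in F'_{i,m}$ with $u_m\to u$. If all $\lambda_l$ are finite, we take $i=0$ and $u_m=u$. In both cases, $u_m$ is orthogonal to the first $i$ terms of $v_m$, and
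\begin{align*}
\la u,y\ra=\lim_m\la u_m,z_m\ra\leq\lim_m\la u_m,v_m\ra=\Big\la u,\sum_{l>i}\lambda_lb_l\Big\ra.
\end{align*}
The last sum belongs to $R$, which gives \eqref{eq:goal}.
\end{proof}

Let $f_m\to f$ in $\Gam(\C)$. Since $f_m^*=\cL f_m+\iota_{\C^\vee}$, Lemma~\ref{l:wijsman} gives $\liminf f_m^*(y_m)\geq f^*(y)$ whenever $y_m\to y$. It remains to find a sequence along which equality holds, for $y\in\C^\vee$ with $f^*(y)<\infty$. Consider the convex function
\begin{align*}
k_m(z)=\inf\{f_m^*(v):\ v\in\C^\vee,\ v-z\in\C^\vee\},\quad\forall z\in\cH.
\end{align*}
It is bounded below by $f_m^*(0)$. Its convex conjugate equals $f_m^{**}$ on $\C$ and $\infty$ elsewhere, so $\cL k_m=f_m$ by Lemma~\ref{l:FM}. Therefore, $\cL f_m$ is the l.s.c.\ envelope of $k_m$. By Lemma~\ref{l:wijsman}, we can then find $z_m\to y$ and $v_m\in\C^\vee$ such that
\begin{align*}
v_m-z_m\in\C^\vee,\qquad\limsup_mf_m^*(v_m)\leq f^*(y).
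\end{align*}
Lemma~\ref{l:unbdd}, applied to $\C^\vee$, gives $y_m\to y$ with $y_m\in\C^\vee$ and $v_m-y_m\in\C^\vee$. As $f_m^*$ is nondecreasing, $\limsup f_m^*(y_m)\leq f^*(y)$. Hence, $f_m^*\to f^*$, and Theorem~\ref{th:gen} is proved.

\section{Proof of Theorem~\ref{th:perfect}}\label{s:perfect}

The main task is to deduce \eqref{it:sum} from \eqref{it:stable}. Until Section~\ref{s:end}, the cone $\C$ is perfect and stable, and so are all its faces. The set of faces and the set $\sA$ of atoms are then compact. Unless a face is specified, frames are frames of $\C$. We fix $u\in\itr\C$, and we note that $\Pj_Fu\in\ri F$ for every face $F$. The set $\Sigma$ of unit vectors on the boundary of $\C$ is homeomorphic to a sphere of dimension $n-2$.

\subsection{The rank}

\begin{Prop}\label{p:rank}
All frames of a face have the same size, called its rank, and the rank is locally constant. The set $\sR$ of frames of $\C$ is compact, and the maps $F\mapsto F'$ and $\bp\mapsto F_I$ are continuous.
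\end{Prop}

\begin{proof}
If $n\leq2$, then $\C$ is an orthant. Let $n\geq3$ and assume, by induction, that every face other than $\C$ has a rank. Let $r$ be the largest size of a frame of $\C$. The frames of size $r$ form a compact set. For $0<k<r$, let $\sM_k$ be the set of faces generated by $k$ members of such a frame.

\smallskip

\textit{Step 1.} Let frames $\bp^m$ of size $r$ converge to $\bp$. Any subsequential limits of $\bigvee_{i\leq k}p_i^m$ and $\bigvee_{i>k}p_i^m$ are orthogonal faces containing $(p_i)_{i\leq k}$ and $(p_i)_{i>k}$, respectively. By Lemma~\ref{l:elem}~\ref{e:comm}, they equal $\bigvee_{i\leq k}p_i$ and $\bigvee_{i>k}p_i$. Hence, $\sM_k$ is compact and $G\mapsto G'$ is continuous on it.

\smallskip

\textit{Step 2.} We show that if faces $G_m$ converge to a face $G$ with frame $(q_1,\dots,q_k)$, then $G_m$ contains $k$ orthogonal atoms for large $m$. Let $K=q_1\vee\dots\vee q_{k-1}$ and $y\in\ri K$. By Lemma~\ref{l:elem}~\ref{e:om}, no face lies strictly between $K$ and $G$. Let $y_m=\Pj_{G_m}(y-t_mu)$, where $t_m\geq0$ is maximal with $y_m\in G_m$. Then $y_m\to y$ and $F_{y_m}\subsetneq G_m$. Every subsequential limit of $F_{y_m}$ is a face between $K$ and $G$ of dimension less than $\dim G$, so $F_{y_m}\to K$. The claim follows by induction on $k$ and Lemma~\ref{l:elem}~\ref{e:om}.

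\smallskip

\textit{Step 3.} Consider the vector bundle
\begin{align*}
\sV=\{(G,w):\ G\in\sM_k,\ w\in\lspan G+\lspan G'\}
\end{align*}
and the map $\Phi(G,w)=w$. The subset $\sO$ on which $w\in\ri G-\ri G'$ is open by Lemma~\ref{l:elem}~\ref{e:conv}. On $\sO$ we have $G=F_{w_+}$, so $\Phi$ is injective there. Let $(G,w)\in\sO$ and $w_m\to w$ in $\cH$. Subsequential limits of the faces generated by $(w_m)_+$ and $(w_m)_-$ are orthogonal and contain $G$ and $G'$, so they equal $G$ and $G'$. By Step~2, for large $m$ these two faces contain $k$ and $r-k$ orthogonal atoms. By the maximality of $r$, they are conjugate and the first lies in $\sM_k$. Thus, $\Phi$ maps $\sO$ homeomorphically onto an open subset of $\cH$. In a local trivialization, a translation along the fibres moves any given point of $\sV$ into $\sO$. Hence, $\sV$ is a topological manifold of dimension $n$.

\smallskip

\textit{Step 4.} Let $G\in\sM_k$, $x\in\ri G$ and $y\in\ri G'$. Choose a closed ball $D\subset\sV$ around $(G,x)$ such that $\Pj_{G_1}w\in\ri G_1$ for all $(G_1,w)\in D$. Suppose that $(G_1,x-\eps y)\in D$ for some $\eps\geq0$. Then $x-\eps y=x_1+z_+-z_-$ with $x_1\in\ri G_1$ and orthogonal $z_\pm\in G_1'$. Uniqueness in Moreau's theorem gives $x=x_1+z_+$, and so $G_1\subset G$. Both faces have rank $k$, so $G_1=G$.

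Hence, for small $\eps\geq0$, the only preimage of $x-\eps y$ in $D$ is $(G,x-\eps y)$. For $\eps>0$ it lies in $\sO$, so the Brouwer degree of $\Phi|_D$ at $x-\eps y$ is $\pm1$. The degree is constant near $x$, and therefore $\Phi(D)$ is a neighbourhood of $x$.

By Lemma~\ref{l:elem}~\ref{e:spec}, every point of $\Phi(\sV)$ is diagonal in a frame of size $r$. So, the points of $\Sigma$ with this property form an open set. This set is also closed and nonempty, and thus equals $\Sigma$. It follows that every face other than $\{0\}$ and $\C$ lies in some $\sM_k$. In particular, $p'$ has rank $r-1$ for every atom $p$, and all frames have size $r$. Step~1 gives the remaining assertions.
\end{proof}

\subsection{Two atoms lie on a line}

Let $r$ be the rank of $\C$. A \textit{line} is a face of rank $2$. A line $\ell$ is strictly convex, and its atoms form a sphere of dimension $\dim\ell-2$. We call it \textit{thick} if $\dim\ell\geq3$, and \textit{thin} otherwise. A thin line has just two atoms, and they are orthogonal. A \textit{rotation} of a frame replaces two of its members by another frame of the line they generate. For a frame $\bp$, set
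\begin{align*}
W(\bp)=\sum_{i<j}\lspan(p_i\vee p_j),\qquad E_{ij}=\lspan(p_i\vee p_j)\cap\{p_i,p_j\}^\perp.
\end{align*}
By Lemma~\ref{l:elem}~\ref{e:comm}, $W(\bp)$ is the orthogonal sum of the spaces $\R p_i$ and $E_{ij}$. By Proposition~\ref{p:rank}, it depends continuously on $\bp$.

\begin{Prop}\label{p:lines}
Let $r\geq2$. Then,
\begin{enumerate}[label={\rm(\alph*)}]
\item\label{L:line} any two atoms lie in a common line;
\item\label{L:span} $W(\bp)=\cH$ for every frame $\bp$;
\item\label{L:thin} if $r=3$ and some line is thin, then at most one line is thick.
\end{enumerate}
\end{Prop}

The proof relies on four lemmas and on the following observation. Let $x,\tilde x\in\Sigma$ generate the same face $F$, and let them be diagonal in frames $\bp$ and $\bq$. The members of $\bp$ in $F$ and the members of $\bq$ in $F'$ form a frame. Hence,
\begin{align}\label{eq:share}
\text{some frame shares an atom with $\bp$ and an atom with $\bq$.}
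\end{align}

\begin{Lemma}\label{l:rot}
If \ref{L:line} holds for $\C$, then any two frames are connected by rotations and permutations.
\end{Lemma}

\begin{proof}
Property \ref{L:line} passes to faces, so we use induction on $r\geq2$. Given $\bp$ and $\bq$, take a line $\ell$ containing $p_1$ and $q_1$, and a frame $\mathbf s$ of $\ell'$. There are frames $(p_1,\tilde p,\mathbf s)$ and $(q_1,\tilde q,\mathbf s)$, which differ by a rotation. They are connected to $\bp$ and $\bq$ by the induction hypothesis in $p_1'$ and $q_1'$.
\end{proof}

The next lemma is Jacobi's diagonalization argument.

\begin{Lemma}\label{l:jacobi}
Let $\sG\subset\sR$ be nonempty, closed and invariant under rotations. If $z\in W(\bp)$ for all $\bp\in\sG$, then $z$ is diagonal in a frame belonging to $\sG$.
\end{Lemma}

\begin{proof}
Choose $\bp\in\sG$ maximizing $\sum_i\la z,p_i\ra^2$. By Lemma~\ref{l:elem}~\ref{e:spec}, a rotation replaces $\la z,p_i\ra^2+\la z,p_j\ra^2$ by $|\Pj_{\{i,j\}}z|^2$. Hence, $z\perp E_{ij}$ for all $i<j$.
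\end{proof}

\begin{Lemma}\label{l:fibration}
Let $r\geq3$, and assume that $W(\bp)=W(\bq)$ whenever $\bp$ and $\bq$ share an atom. Then $W(\bp)=\cH$ for every frame $\bp$.
\end{Lemma}

\begin{proof}
Let $B=\{W(\bp):\bp\in\sR\}$. This is a compact metric space, with subspaces identified with their orthogonal projections $\Pj_W$. By Lemma~\ref{l:jacobi}, every vector of $W\in B$ is diagonal in a frame $\bp$ with $W(\bp)=W$. This has two consequences.

First, by \eqref{eq:share}, each $x\in\Sigma$ lies in exactly one element $\beta(x)$ of $B$, and $\beta(x)$ depends only on $F_x$. The map $\beta:\Sigma\to B$ has closed graph, so it is continuous. Second, $\Pj_Wu$ has positive coefficients $\la u,p_i\ra$ in some frame, so $\Pj_Wu\in\itr\C$. Hence, the fibre $\Sigma\cap W$ of $\beta$ is a sphere of dimension $j=\dim W-2\geq1$.

\smallskip

For $x\in\Sigma$ and $W\in B$, let $\lambda\in\R$ be maximal with $\Pj_W(x-\lambda u)\in\C$, and let $\sigma(x,W)$ be the normalization of this vector. By compactness, there is $\delta>0$ such that $\sigma$ is defined and continuous where $\|\Pj_W-\Pj_{\beta(x)}\|\leq\delta$. It satisfies
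\begin{align}\label{eq:slice}
\beta(\sigma(x,W))=W,\qquad\sigma(x,\beta(x))=x.
\end{align}
As in \cite{HS}, this makes $\beta$ a Serre fibration: a homotopy $g$ of a cube is lifted by $\tilde g(s,t)=\sigma(\tilde g(s,t_i),g(s,t))$ on each interval $[t_i,t_{i+1}]$ of a fine subdivision.

\smallskip

Let $L\subset\Sigma$ be the compact set of points $c(F)=\Pj_Fu/|\Pj_Fu|$, where $F$ has rank $r-1$. By Proposition~\ref{p:rank}, the set of $x\in\Sigma$ for which $F_x$ has rank $r-1$ is open in $\Sigma$, and $\rho(x)=c(F_x)$ is a continuous retraction of this set onto $L$. It preserves $\beta$. After decreasing $\delta$, the map $\rho\circ\sigma$ is defined for $x\in L$ and satisfies \eqref{eq:slice}. So, $\beta|_L$ is also a Serre fibration.

\smallskip

Suppose that some $W\in B$ differs from $\cH$, and fix a base point in $L\cap W$. As $j<n-2$, we have $\pi_j(\Sigma)=0$. The boundary map
\begin{align*}
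\pi_{j+1}(B)\to\pi_j(\Sigma\cap W)\cong\Z
\end{align*}
is therefore onto. By naturality, it factors through $\pi_j(L\cap W)$. But $L$ contains no atom, since $r\geq3$. So, $L\cap W$ misses a point of the sphere $\Sigma\cap W$, and the boundary map is zero. This is a contradiction.
\end{proof}

The Mayer--Vietoris argument in the next proof is modelled on \cite{Munzner}. The new ingredient is the action of the symmetric group $S_3$ on frames.

\begin{Lemma}\label{l:three}
If $r=3$ and all lines are thick, then \ref{L:line} and \ref{L:span} hold.
\end{Lemma}

\begin{proof}
We write $\check H^k$ for \v{C}ech cohomology with coefficients in $\Z/2$, for which the Mayer--Vietoris, Gysin and Leray--Hirsch theorems hold over compact spaces (see \cite{Bredon,Spanier}). Let $\theta_i:\sR\to\sA$ be given by $\theta_i(\bp)=p_i$.

\smallskip

\textit{Step 1.} The fibre of $\theta_1$ over $p$ is the sphere of atoms of $p'$. Sending $p_2$ to its normalized component orthogonal to $\Pj_{p'}u$ identifies $\theta_1$ with the unit sphere bundle of the vector bundle with fibres $u^\perp\cap\lspan p'$. By symmetry, each $\theta_i$ is a sphere bundle.

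Define $\Psi:\sR\times[0,1]\to\Sigma$ by normalizing $(1-t)p_1+t\,\Pj_{p_3'}u$. Every point of $\Sigma$ lies in a line, so $\Psi$ is onto. The only identifications made by $\Psi$ are those of $\theta_1$ at $t=0$ and those of $\theta_3$ at $t=1$. Thus, $\Sigma$ is the double mapping cylinder of $\theta_1$ and $\theta_3$. Since $\Sigma$ and the fibres are connected, so is $\sR$. Therefore, all fibres have the same dimension $d\geq1$. Set $N=n-3$. As $\dim W(\bp)=3+3d$, we have $N\geq3d$.

For $a\in\check H^k(\sA)$, write $a_i=\theta_i^*a$. Since $\Sigma$ is a sphere of dimension $N+1$, the Mayer--Vietoris sequence and symmetry show that, for $i\neq j$, the map
\begin{align}\label{eq:MV}
\check H^k(\sA)\oplus\check H^k(\sA)\to\check H^k(\sR),\qquad(a,b)\mapsto a_i+b_j,
\end{align}
is injective for $0<k\leq N$ and bijective for $0<k<N$. If $0<k<N$ and $a_1+b_2$ is $S_3$-invariant, then the transposition $(12)$ gives $a=b$, and $(23)$ gives $a=0$. Hence,
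\begin{align}\label{eq:inv}
\text{$S_3$-invariant classes in $\check H^k(\sR)$ vanish for $0<k<N$.}
\end{align}

\smallskip

\textit{Step 2.} The map $\theta_1^*$ is injective in degree $d+1$. By the Gysin sequence, some class in $\check H^d(\sR)$ is nonzero on every fibre of $\theta_1$. Writing it as $a_1+\xi_2$, we obtain $\xi\in\check H^d(\sA)$ which is nonzero on the sphere of atoms of every line. By the Leray--Hirsch theorem, for $i\neq j$ and closed $Y\subset\sA$,
\begin{align}\label{eq:LH}
a|_Y\neq0\quad\Longrightarrow\quad a_i\,\xi_j\neq0\ \text{ on }\theta_i^{-1}(Y).
\end{align}
By \eqref{eq:inv}, both $\xi_1+\xi_2+\xi_3$ and $\xi_1\xi_2+\xi_1\xi_3+\xi_2\xi_3$ vanish. Hence,
\begin{align}\label{eq:square}
\xi_1\xi_2=\xi_3^2.
\end{align}
Using \eqref{eq:LH} twice, we get $\xi^2\neq0$ and then $\omega=\xi_1^2\xi_2\neq0$. By \eqref{eq:square} and symmetry, $\xi_i^3=\xi_1\xi_2\xi_3$ for every $i$, so $\xi^3=0$ by the injectivity of \eqref{eq:MV}. It follows that
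\begin{align*}
\xi_1^2\xi_2+\xi_1^2\xi_3=\xi_1^3=0,\qquad\xi_1^2\xi_2+\xi_1\xi_2^2=\xi_1\xi_2\xi_3=0.
\end{align*}
Thus, $\omega$ is a nonzero invariant class of degree $3d$. By \eqref{eq:inv}, we must have $N=3d$, which is \ref{L:span}.

\smallskip

\textit{Step 3.} Fix an atom $q$, and set $K=\theta_1^{-1}(\sA\cap q')$ and $Y=\theta_3(K)$. By \eqref{eq:LH} and \eqref{eq:square}, $\xi_3^2$ is nonzero on $K$, and so $\xi^2|_Y\neq0$. Applying \eqref{eq:LH} again, we get $\check H^N(\theta_3^{-1}(Y))\neq0$. By Alexander duality, the compact set $\Psi(\theta_3^{-1}(Y)\times\{\frac12\})$ disconnects $\Sigma$. The two halves $t<\frac12$ and $t>\frac12$ are connected, and any frame outside $\theta_3^{-1}(Y)$ gives an arc joining them. Hence, $Y=\sA$. This means that every atom $p$ belongs to a frame $(p_1,p_2,p)$ with $p_1\perp q$. The line $p_1'$ then contains $p$ and $q$, which proves \ref{L:line}.
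\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:lines}]
We use induction on $r$. The case $r=2$ is trivial.

\smallskip

Let $r=3$. By Lemma~\ref{l:three}, we may assume that some line is thin. Let $\kappa(\bp)$ be the number of thick lines among $p_1',p_2',p_3'$. The function $p\mapsto\dim p'$ is locally constant, so it is constant on the atoms of a thick line. This rules out $\kappa=2$. Two frames sharing an atom are joined, up to order, by a path of frames, so they have the same $\kappa$. By \eqref{eq:share}, the closed sets of points of $\Sigma$ that are diagonal in a frame with a given value of $\kappa$ are disjoint. Since $\Sigma$ is connected, $\kappa$ is constant, and thus $\kappa\leq1$.

Consider two frames sharing an atom $p$. If $p'$ is thin, they agree up to order. If $p'$ is thick, then $W=\R p+\lspan p'$ for both. So, Lemma~\ref{l:fibration} gives \ref{L:span}, and $\cH=\R p+\lspan p'$ for some atom $p$. By Lemma~\ref{l:elem}~\ref{e:proj}, $\C=\R_+p+p'$, from which \ref{L:line} and \ref{L:thin} are clear.

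\smallskip

Let $r\geq4$. Applying \ref{L:span} to faces of rank $3$, we get
\begin{align*}
W(\bp)=\sum_{k\geq3}\lspan(p_1\vee p_2\vee p_k)+\sum_{3\leq k<l}\lspan(p_k\vee p_l).
\end{align*}
This is unchanged by a rotation of $(p_1,p_2)$. By symmetry, $W$ is invariant under all rotations. By Lemma~\ref{l:rot} applied to $p'$, frames sharing an atom $p$ have the same $W$. So, Lemma~\ref{l:fibration} gives \ref{L:span}.

Call two atoms collinear if they lie in a common line. This relation is closed by Proposition~\ref{p:rank}. It is also transitive. Indeed, two distinct lines through an atom $s$ have the form $s\vee p$ and $s\vee q$ with $p,q\in s'$. By \ref{L:line} for $s'$, the face $p\vee q$ is a line. So, the two lines lie in the face $s\vee p\vee q$ of rank $3$, in which \ref{L:line} holds.

Now fix an atom $s$, and let $\sG$ be the set of frames all of whose members are collinear with $s$. It is nonempty, closed and invariant under rotations. By \ref{L:span} and Lemma~\ref{l:jacobi}, every atom is diagonal in a frame of $\sG$, and hence is a member of it. This proves \ref{L:line}.
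\end{proof}

We record a consequence. If $p\neq q$ are atoms and $(p,\tilde p)$ is a frame of the line $p\vee q$, then Lemma~\ref{l:elem}~\ref{e:comm} gives
\begin{align}\label{eq:persp}
\Pj_{p'}q=\la q,\tilde p\ra\,\tilde p\neq0.
\end{align}

\subsection{Lines are circular}

We call a line $F$ \textit{circular} if all its frames $(c,\tilde c)$ have the same sum and satisfy
\begin{align}\label{eq:circ}
F=\{sc+t\tilde c+y:\ s,t\geq0,\ y\in E_c,\ 2st\geq|y|^2\},
\end{align}
where $E_c=\lspan F\cap\{c,\tilde c\}^\perp$. It suffices to check \eqref{eq:circ} for one frame. Indeed, it says that $F=\{x\in\lspan F:\la x,c+\tilde c\ra\geq|x|\}$, and this cone is invariant under the orthogonal maps fixing $c+\tilde c$.

The last step below, a blow-up by automorphisms at a point of second-order smoothness, is in the spirit of \cite{SM}.

\begin{Lemma}\label{l:circ}
If $r=3$ and all lines are thick, then all lines are circular.
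\end{Lemma}

\begin{proof}
Let $F=a'$ be a line. For a frame $(c,\tilde c)$ of $F$, set
\begin{align*}
\varphi_c(y)=\min\{t:\ c+y+t\tilde c\in F\},\quad\forall y\in E_c.
\end{align*}
The only unit vector of $F=F^\vee$ orthogonal to $\tilde c$ is $c$, and $\la c,c+y\ra>0$. By compactness, $c+y+t\tilde c\in F$ for large $t$. So, $\varphi_c$ is a finite convex function, which vanishes at $0$ and is positive elsewhere.

\smallskip

\textit{Step 1.} Choose an atom $b$ of the thick line $c'=a\vee\tilde c$, other than $a$ and $\tilde c$, and let $G=b'$. Then $b\notin F$ and $a\notin G$. For every atom $\tilde b$ of $G$, the line $b\vee\tilde b$ contains an atom of $F$, because two distinct lines $s'$ and $a'$ share the ray $(s\vee a)'$. By \eqref{eq:persp}, we get $\Pj_GF=G$. In the same way, $\Pj_FG=F$. Hence, the restriction $T$ of $\Pj_F\Pj_G$ to $\lspan F$ is a positive definite operator with $TF=F$. It fixes $c\in F\cap G$, and therefore $T\tilde c=\mu\tilde c$ with $\mu=|\Pj_G\tilde c|^2\in(0,1)$. It follows that $T$ preserves $E_c$ and
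\begin{align}\label{eq:scale}
\varphi_c(Ty)=\mu\,\varphi_c(y),\quad\forall y\in E_c.
\end{align}

\smallskip

\textit{Step 2.} Call $c$ \textit{round} if $\varphi_c(y)=O(|y|^2)$ as $y\to0$. For any positive definite $T$ and $\mu\in(0,1)$ satisfying \eqref{eq:scale}, the atom $c$ is round if and only if $T\geq\sqrt\mu$ on $E_c$. Indeed, if $y$ is an eigenvector with eigenvalue less than $\sqrt\mu$, then $T^ky\to0$ and $\varphi_c(T^ky)/|T^ky|^2\to\infty$. Conversely, if $T\geq\sqrt\mu$ and $\mu^{(k+1)/2}<|y|\leq\mu^{k/2}$, then $|T^{-k}y|\leq1$ and
\begin{align*}
\varphi_c(y)=\mu^k\varphi_c(T^{-k}y)\leq\mu^{-1}|y|^2\max_{|z|\leq1}\varphi_c(z).
\end{align*}

\smallskip

\textit{Step 3.} By Alexandrov's theorem \cite[Section~2.6]{Schneider}, for a dense set of atoms $c$ of $F$, the function $\varphi_c$ has a second-order Taylor expansion at $0$. These atoms are round. Let round atoms $c_m$ converge to an arbitrary atom $c$, and choose $b$ as in Step~1. By \eqref{eq:persp}, the normalization $b_m$ of $\Pj_{c_m'}b$ is an atom of $c_m'$, and $b_m\to b$. The corresponding $T_m$, $\mu_m$ and $E_{c_m}$ converge to $T$, $\mu$ and $E_c$. By Step~2, $T\geq\sqrt\mu$ on $E_c$. So, every atom of $F$ is round.

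The automorphism $\mu T^{-1}$ fixes $\tilde c$ and maps $c$ to $\mu c$, so it satisfies \eqref{eq:scale} for $\varphi_{\tilde c}$. Since $\tilde c$ is round, $\mu T^{-1}\geq\sqrt\mu$ on $E_c$. Therefore, $T=\sqrt\mu$ on $E_c$.

Finally, choose $c$ with $\varphi_c(y)=\frac12\la Ay,y\ra+o(|y|^2)$. By \eqref{eq:scale},
\begin{align*}
\varphi_c(y)=\lim_{k\to\infty}\mu^{-k}\varphi_c(\mu^{k/2}y)=\tfrac12\la Ay,y\ra.
\end{align*}
So, $A$ is positive definite, and $F$ is given by $s,t\geq0$ and $2st\geq\la Ay,y\ra$. Its dual is given by the same inequalities with $A^{-1}$. As $F^\vee=F$, we get $A=I$, which is \eqref{eq:circ}.
\end{proof}

\subsection{Conclusion}\label{s:end}

Theorem~\ref{th:gen} shows that \eqref{it:cont} implies \eqref{it:closed}. Considering indicators of faces, we see that \eqref{it:closed} implies \eqref{it:stable}. If \eqref{it:stable} holds, then \ref{F1} and \ref{F2} follow from Lemma~\ref{l:elem}~\ref{e:om} and Proposition~\ref{p:rank}, and Theorem~\ref{th:gen} gives \eqref{it:cont}.

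\smallskip

Assume \eqref{it:sum}. The faces of a direct sum are the sums of faces, so it suffices to check that each summand is stable. This is clear for a strictly convex cone. A symmetric cone $\C$ is the cone of squares of a Euclidean Jordan algebra. Its faces are the sets $Q(c)\C$, where $c$ is an idempotent and the quadratic representation $Q(c)$ is an orthogonal projection \cite[Chapters~III and~IV]{FK}. Since the idempotents form a compact set, $\C$ is stable.

\smallskip

Lastly, assume \eqref{it:stable}. Call atoms $p$ and $q$ equivalent if $p=q$ or the line $p\vee q$ is thick. Two distinct thick lines through an atom lie in a face of rank $3$, all of whose lines are thick by Proposition~\ref{p:lines}~\ref{L:thin}. So, this is an equivalence relation. Inequivalent atoms generate a thin line and are therefore orthogonal. Hence, $\C$ is the orthogonal direct sum of the cones generated by the equivalence classes. Each summand is a face, and all its lines are thick. A summand of rank at most $2$ is a ray or is strictly convex. We may thus assume that $r\geq3$ and that all lines are thick, and we must show that $\C$ is symmetric.

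Every line lies in a face of rank $3$, so it is circular by Lemma~\ref{l:circ}. Rotations therefore preserve the sum of a frame. By Lemma~\ref{l:rot}, all frames have the same sum $e$. For an atom $p$ and $\tau>0$, consider, as in \cite{BI}, the operator
\begin{align*}
U_{p,\tau}=\tau^2\,\Pj_p+\tau(I-\Pj_p-\Pj_{p'})+\Pj_{p'}.
\end{align*}
Every atom $q$ lies in a line with a frame $(p,\tilde p)$. Write $q=sp+t\tilde p+y$ as in \eqref{eq:circ}. By \eqref{eq:persp}, $U_{p,\tau}q=\tau^2sp+t\tilde p+\tau y$, which lies in the same line. So, $U_{p,\tau}\C\subset\C$. Since the inverse of $U_{p,\tau}$ is $U_{p,1/\tau}$, it is an automorphism of $\C$. By Lemma~\ref{l:elem}~\ref{e:spec}, every point of $\itr\C$ has the form
\begin{align*}
\sum_{i=1}^r\lambda_ip_i=U_{p_1,\sqrt{\lambda_1}}\cdots U_{p_r,\sqrt{\lambda_r}}\,e,
\end{align*}
where $\bp$ is a frame and all $\lambda_i>0$. Hence, $\C$ is symmetric, and Theorem~\ref{th:perfect} is proved.

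\section{Examples}\label{s:ex}

\subsection{Cones with continuous conjugation}

Conditions \ref{F1} and \ref{F2} hold for proper polyhedral cones, which have finitely many faces, all exposed. They also hold when $\C$ and $\C^\vee$ are both strictly convex, because the conjugate of a boundary ray is then its unique normal ray. This covers the cones $\{(t,x):\|x\|_p\leq t\}$ for $1<p<\infty$. By Theorem~\ref{th:perfect}, the conditions hold for positive semidefinite matrices. They are preserved by direct sums.

\subsection{Power cones}

Let $k\geq2$ and $l\geq1$, and let $\alpha_1,\dots,\alpha_k>0$ sum to $1$. Consider the generalized power cone (see \cite{LLLP})
\begin{align*}
\C=\{(x,y)\in[0,\infty)^k\times\R^l:\ |y|\leq g(x)\},\qquad g(x)=\prod_{i=1}^k\Big(\frac{x_i}{\sqrt{\alpha_i}}\Big)^{\alpha_i}.
\end{align*}
The cone \eqref{eq:pillow} corresponds to $k=3$, $l=1$ and equal weights.

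\begin{Prop}
The cone $\C$ is perfect. Monotone conjugation on it is continuous if and only if $k=2$.
\end{Prop}

\begin{proof}
For $(x,y),(\tilde x,\tilde y)\in\C$, the weighted arithmetic--geometric mean inequality gives
\begin{align}\label{eq:amgm}
\la x,\tilde x\ra\geq g(x)g(\tilde x)\geq|y||\tilde y|\geq-\la y,\tilde y\ra.
\end{align}
So, $\C\subset\C^\vee$. Conversely, let $(\tilde x,\tilde y)\in\itr\C^\vee$. All $\tilde x_i$ are positive. Testing against $x_i=\alpha_i/\tilde x_i$ and all $|y|\leq g(x)=1/g(\tilde x)$, we get $|\tilde y|\leq g(\tilde x)$. Hence, $\C=\C^\vee$.

Let $F\neq\C$ be a face. It is orthogonal to some nonzero $(\tilde x,\tilde y)\in\C$, so equality holds in \eqref{eq:amgm} on $F$. Suppose that $F$ contains a point with all $x_i>0$. Then all $\tilde x_i$ are positive and $\tilde y\neq0$. The equality cases determine $(x,y)\in F$ up to a scalar, and $F$ is a ray. If $F$ contains no such point, then $y=0$ on $F$, and $F$ is a face of the orthant $[0,\infty)^k\times\{0\}$. In both cases, $F^\vee=F$. So, $\C$ is perfect.

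If $k=2$, then $\C$ is strictly convex and Theorem~\ref{th:perfect} applies. Let $k\geq3$, fix a unit vector $h\in\R^l$, and set
\begin{align*}
x^\eps=(1,\dots,1,\eps),\qquad w_\eps=(x^\eps,\,g(x^\eps)h).
\end{align*}
For $\eps>0$, the vector $w_\eps$ spans a face, so $[0,w_\eps]$ is a segment. However, $[0,w_0]$ is a cube of dimension $k-1\geq2$. As $\eps\to0$, we thus have $\ell_{w_\eps}\to\ell_{w_0}$, while $\ell_{w_\eps}^*$ does not converge to $\ell_{w_0}^*$, by \eqref{eq:basic}.
\end{proof}

Taking $k=3$, we get a perfect cone with discontinuous conjugation in every dimension $n\geq4$. This bound is sharp, since a perfect cone of dimension at most $3$ is an orthant or is strictly convex. For $k=2$ and $\alpha_1\neq\alpha_2$, the cone is strictly convex and its boundary does not lie in a quadric, so it is not symmetric. Hence, both kinds of summands in Theorem~\ref{th:perfect} are needed.

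\end{document}
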